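\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathsf{P}_{\Omega}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\te}{\mathrm{te}}
\newcommand{\trace}{\operatorname{trace}}
\newcommand{\nF}[1]{\|#1\|_{\mathrm F}}
\newcommand{\Ete}{\mathcal{E}_{\te}}
\newcommand{\Etr}{\mathcal{E}_{\tr}}
\newcommand{\hW}{\widehat W}
\newcommand{\hY}{\widehat Y}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}

\title{Nonlinear Prediction by Matrix Completion without Low Rank:\\
A Sharp Out-of-Sample Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the test error of prediction by matrix completion, in which outputs are stacked on kernel features and the block of test outputs is filled in by nuclear-norm minimization. Without assuming low rank, incoherence, or randomly placed observations, we obtain three results. First, on every dataset the root-mean-square test error is at most $\sqrt{(1+B^2)/(1-\rho B^2)}$ times the error of any kernel predictor of norm $B<\rho^{-1/2}$, plus a term governed by the penalty and by the mismatch between the training and test samples. Here $\rho$ is the ratio of test to training columns. The bound extends to every Nash point of the factorized problem, and no convex spectral penalty achieves a smaller factor. Second, with a fixed kernel the method is inconsistent whenever the outputs contain a signal and nondegenerate noise, however the penalty is tuned. Multiplying the kernel by a growing constant removes the bias and gives the minimax rate up to a logarithmic factor, even when the training outputs are interpolated. Third, run in real time on a single sensor, the rescaled method asymptotically matches every kernel predictor of bounded norm on every sequence.

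\medskip
\noindent\textbf{Keywords}: Traffic prediction, matrix completion, kernel regression, oracle inequality, consistency, sample complexity, online prediction.
\end{abstract}

\section{Introduction}

Signal controllers act on detector readings every second, and coordinating them requires forecasts at the same cadence. Li, Yang, and Jabari \cite{LYJ} obtain such forecasts by matrix completion. They stack future sensor states on kernel features of past states, leave blank the block to be predicted, and fill it in so as to make the nuclear norm small. The same device is used in multi-label learning \cite{Goldberg} and for counterfactuals in panel data \cite{Athey}. The analysis in \cite{LYJ} concerns the convergence of a solver to a Nash point and the training error of an ensemble. What matters to an operator is the error on the blank block, and its analysis is left there as an open problem.

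The usual justification for the device is that outputs which are linear in the features make the joint matrix low-rank. However, sensor states are noisy, and Gaussian Gram matrices of distinct inputs have full rank. The route to generalization suggested in \cite{LYJ}, through the training error and the Vapnik--Chervonenkis dimension, is also closed for the convex problem. With a small penalty, that problem reproduces every labeling of the training sample (Sec.~\ref{S:cert}).

Existing guarantees for nuclear-norm completion fall into two groups. The first assumes that the observed entries are placed at random. It includes exact recovery \cite{CR}, oracle inequalities \cite{KLT}, and generalization bounds with and without kernels \cite{GPG,SS}. These results do not control a fixed block that is never sampled. The second group treats missing blocks but assumes a low-rank model. Athey et al.\ \cite{Athey} assume a low-rank signal, independent noise, and random adoption times. Choi and Yuan \cite{CY} assume an incoherent low-rank signal and complete the block in small groups of entries. Closest to our work, Capponi and Stojnic \cite{CS} give exact recovery conditions, and exact worst-case errors for approximately low-rank matrices with random singular subspaces. A model-free guarantee is known for synthetic control, which is an explicit regression \cite{Chen}. We know of none that compares the completion of a block with the best regression.

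This paper gives such a guarantee, and makes three contributions. First, we prove a deterministic oracle inequality for the test error. It holds for any kernel and any number of sensors, and it does not involve the feature dimension or a condition number. Its leading constant is optimal among all convex spectral completion rules. Second, we show that the loss expressed by this constant is real: with a fixed kernel, more data do not remove the bias. The amplitude of the kernel controls the bias, and increasing it at the right speed gives a nearly minimax-optimal method, with a rate that extends to dependent data. Third, we drop stationarity and bound the cumulative error of real-time completion on arbitrary sequences.

Several ingredients are borrowed. The matrix square root that drives our analysis is familiar from the variational form of the nuclear norm \cite{AEP}, and its trace is the potential of full-matrix AdaGrad \cite{DHS}. Our mismatch term is a square-root version of the discrepancy of \cite{MMR}. The new steps are a bound on the regression weights that comes from the unlabeled columns (Lemma~\ref{L:reg}), an inequality that replaces the normal equations (Lemma~\ref{L:angle}), and a curvature bound for the nuclear norm (Lemma~\ref{L:curv}).

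Sec.~\ref{S:form} sets up the problem, and Sec.~\ref{S:oracle} proves the oracle inequality and its optimality. Sec.~\ref{S:cons} treats consistency and sample complexity, and Sec.~\ref{S:online} treats real-time prediction. Sec.~\ref{S:ex} works through an example, and Sec.~\ref{S:conc} concludes.

\section{Prediction by Matrix Completion: Problem Formulation}\label{S:form}

\subsection{Notation and Preliminaries}

We write $\|\cdot\|$ for the operator norm (the Euclidean norm for vectors), $\nF{\cdot}$ for the Frobenius norm, $\|\cdot\|_*$ for the nuclear norm, and $\langle\cdot,\cdot\rangle$ for the trace inner product.

Sample $t$ is a column $z_t=(y_t,\phi_t)\in\RR^{n}\times\RR^h$. In traffic prediction, $y_t$ holds the states of $n$ sensors $H$ seconds ahead, and $\phi_t$ is the feature vector of their recent states under a positive semidefinite kernel. Unless we say otherwise, the columns are arbitrary. We take $h$ finite, which is no restriction for binary inputs, and none of our upper bounds depends on it. With $m$ training columns and $u$ test columns, the joint matrix is
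\begin{equation}
Z=\begin{bmatrix}Z_\tr&Z_\te\end{bmatrix}
=\begin{bmatrix}Y_\tr&Y_\te\\ \Phi_\tr&\Phi_\te\end{bmatrix},
\qquad \rho\equiv u/m .
\end{equation}
The block $Y_\te$ is hidden, and the mask $\PP$ sets that block to zero. The factorized problem of \cite{LYJ}, with factors of any width $r$ and a penalty $\mu>0$, is
\begin{equation}\label{eq:fac}
\min_{U,V}\ \nF{\PP(UV^\top-Z)}^2+\mu\big(\nF U^2+\nF V^2\big).
\end{equation}
A \emph{Nash point} is a pair that no change of a single block coordinate can improve; in particular, it is a stationary point. The convex counterpart of \eqref{eq:fac} is
\begin{equation}\label{eq:cvx}
\min_M\ \nF{\PP(M-Z)}^2+2\mu\|M\|_* .
\end{equation}
For $\mu=0$ we read \eqref{eq:cvx} as minimizing $\|M\|_*$ subject to $\PP(M-Z)=0$.

A \emph{completion} is either a minimizer $M$ of \eqref{eq:cvx} or the product $M=UV^\top$ at a Nash point of \eqref{eq:fac}. Its upper right block $\hY$ is the prediction. We compare its test error with the error of a kernel predictor $W\in\RR^{n\times h}$:
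\begin{equation}
\Ete\equiv\frac{\nF{\hY-Y_\te}}{\sqrt u},\qquad
\Etr(W)\equiv\frac{\nF{Y_\tr-W\Phi_\tr}}{\sqrt m}.
\end{equation}
Any such comparison must depend on how well the training sample represents the test sample. We measure this by the \emph{mismatch}
\begin{equation}
\delta\equiv\max_{\|v\|=1}\left|\frac{\|Z_\tr^\top v\|}{\sqrt m}-\frac{\|Z_\te^\top v\|}{\sqrt u}\right| .
\end{equation}

\subsection{Completions and Their Certificates}\label{S:cert}

Recall that if $M=A\Lambda A'^\top$ is a compact singular value decomposition, then the subgradients of the nuclear norm at $M$ are the matrices
\begin{equation}\label{eq:sub}
Q=AA'^\top+Q^\perp,\qquad A^\top Q^\perp=0,\quad Q^\perp A'=0,\quad \|Q^\perp\|\le1 .
\end{equation}
Equivalently, $\|Q\|\le1$ and $\langle Q,M\rangle=\|M\|_*$ \cite{Watson}.

\begin{lemma}[Certificate]\label{L:cert}
For every completion $M$ there is a matrix $Q=\PP(Q)$ such that, with $D\equiv(MM^\top)^{1/2}$,
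\begin{equation}\label{eq:cert}
\PP(Z-M)=\mu Q,\qquad M=DQ,\qquad D=QM^\top .
\end{equation}
If $M$ minimizes \eqref{eq:cvx}, then $Q$ can be taken of the form \eqref{eq:sub}.
\end{lemma}

\begin{proof}
Optimality in \eqref{eq:cvx} provides a subgradient $Q=\PP(Q)$ satisfying the first identity. The other two follow from \eqref{eq:sub}. At a Nash point, let $Q=\PP(Z-M)/\mu$. Stationarity reads $QV=U$ and $Q^\top U=V$. Hence $M=UU^\top Q$ and $QM^\top=UU^\top$. It follows that $MM^\top=(UU^\top)^2$, so $D=UU^\top$.
\end{proof}

Define $\chi\equiv\max\{1,\|Q\|\}$. Thus $\chi=1$ for the convex problem, and at a Nash point $\chi$ can be computed from the residual. When $\chi=1$, every training output is reproduced to within $\mu$. With binary outputs and $\mu<1/2$, the training error after thresholding is therefore zero whatever the outputs are. The additive term in our bounds is
\begin{equation}\label{eq:eta}
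\eta\equiv\chi^2 d\sqrt{n(1+1/\rho)},\qquad\text{where}\quad
d\equiv\delta+\chi\mu\sqrt{1/m+1/u}.
\end{equation}

\section{The Out-of-Sample Error}\label{S:oracle}

\subsection{The Regression Hidden in a Completion}

Fix a completion and partition the matrices of Lemma~\ref{L:cert} as
\[
M=\begin{bmatrix}Y_1&\hY\\X_1&X_2\end{bmatrix},\qquad
Q=\begin{bmatrix}Q_0&0\\Q_1&Q_2\end{bmatrix},\qquad
D=\begin{bmatrix}D_0&C\\C^\top&G\end{bmatrix}.
\]
Because of the zero block of $Q$, \eqref{eq:cert} gives
\begin{equation}\label{eq:blocks}
X_2=GQ_2,\qquad C=Q_0X_1^\top .
\end{equation}
The matrix $Z'\equiv Z-\mu Q$ has blocks $Y_1,Y_\te,X_1,X_2$. By the triangle and Cauchy--Schwarz inequalities, its mismatch is at most $d$. Applying this to each row of a matrix $K$, we get
\begin{equation}\label{eq:transfer}
\left|\frac{\nF{KZ'_\tr}}{\sqrt m}-\frac{\nF{KZ'_\te}}{\sqrt u}\right|\le d\,\nF K .
\end{equation}
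The arguments below remain valid if $d$ is increased. We may therefore assume $d>0$, and obtain the theorems for $d=0$ in the limit. Set
\[
\tau\equiv d\sqrt u/\chi,\qquad \eps\equiv\chi^2d\sqrt{nm},\qquad
\omega\equiv\chi^2\sqrt{2(1+1/\rho)} ,
\]
and note that $\eps/\sqrt m\le\eta$ and $\eps/\sqrt u\le\eta$. Define
\[
F\equiv(G+\tau I)^{-1}X_1,\qquad
\hW\equiv Q_0F^\top=C(G+\tau I)^{-1},\qquad
S\equiv D_0-\hW C^\top,\qquad s\equiv\nF S .
\]
Thus $\hW$ is a ridge regression in which the second-moment matrix $MM^\top$ has been replaced by its square root. The matrix $S$ is a Schur complement of a positive semidefinite matrix, so $S\succeq0$. Multiplying the identity $[I,-\hW]D=[S,\tau\hW]$ by $Q$ gives
\begin{equation}\label{eq:res}
Y_1-\hW X_1=SQ_0+\tau\hW Q_1,\qquad \hY-\hW X_2=\tau\hW Q_2 .
\end{equation}

The next lemma shows that the unlabeled columns keep $\hW$ bounded. It also shows that $s/\sqrt m$ tracks the test error, although the training error may be zero.

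\begin{lemma}[Self-Regularization]\label{L:reg}
We have
\begin{gather}
\|F\|\le\chi\sqrt{2/\rho},\qquad \|\hW\|\le\chi^2\sqrt{2/\rho},\qquad
\chi\tau\nF{\hW}\le\sqrt2\,\eps,\label{eq:norms}\\
\nF{SQ_0}\ge s-\sqrt2\,\eps,\qquad
\big|\Ete-s/\sqrt m\big|\le3\sqrt2\,\eta .\label{eq:track}
\end{gather}
\end{lemma}

\begin{proof}
Let $a$ be a unit vector and $b=(G+\tau I)^{-1}a$. Since $G\succeq0$, we have $\|Gb\|^2+\tau^2\|b\|^2\le1$. By \eqref{eq:transfer} and \eqref{eq:blocks},
\[
\|F^\top a\|=\|X_1^\top b\|
\le\frac{\|X_2^\top b\|+d\sqrt u\,\|b\|}{\sqrt\rho}
\le\frac{\chi\,(\|Gb\|+\tau\|b\|)}{\sqrt\rho}\le\chi\sqrt{2/\rho}.
\]
The rest of \eqref{eq:norms} follows from $\|Q_0\|\le\chi$ and $\nF{\hW}\le\sqrt n\|\hW\|$.

Since $MM^\top=D^2$, we have $\nF{[I,-\hW]M}^2=s^2+\tau^2\nF{\hW}^2$. By \eqref{eq:res}, the matrix $[I,-\hW]M$ equals $[SQ_0,0]+\tau\hW[Q_1,Q_2]$. The triangle inequality now gives the first part of \eqref{eq:track}. The same identities give
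\[
\nF{Y_1-\hW X_1}^2-s^2=\tau^2\nF{\hW}^2-\tau^2\nF{\hW Q_2}^2\in[-2\eps^2,2\eps^2].
\]
Consider the four numbers
\[
\frac{s}{\sqrt m},\qquad \frac{\nF{Y_1-\hW X_1}}{\sqrt m},\qquad
\frac{\nF{Y_\te-\hW X_2}}{\sqrt u},\qquad \Ete .
\]
Consecutive ones differ by at most $\sqrt2\,\eta$. For the first pair this follows from the last identity. For the second it follows from \eqref{eq:transfer}, because $\nF{[I,-\hW]}\le\omega\sqrt n$. For the third it follows from \eqref{eq:res} and \eqref{eq:norms}.
\end{proof}

\subsection{A Sharp Oracle Inequality}

Fix a competitor $W$ whose norm $B\equiv\|W\|$ satisfies $\rho B^2<1$, and define
\begin{equation}
\gamma\equiv\sqrt{\frac{(1+\rho)B^2}{1+B^2}}<1,\qquad
\Gamma=\Gamma(B)\equiv\frac1{\sqrt{1-\gamma^2}}=\sqrt{\frac{1+B^2}{1-\rho B^2}} .
\end{equation}
The residual of least squares is orthogonal to every linear function of the features. The residual $SQ_0$ of a completion is not, but we show next that its correlation with $(\hW-W)X_1$ is essentially at least $-\gamma$. The projector in the statement is needed only for Theorem~\ref{T:est}.

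\begin{lemma}[Angle Inequality]\label{L:angle}
Let $\Pi$ be an orthogonal projector on $\RR^m$, and let $\Delta\equiv Q_0(I-\Pi)F^\top-W$. Then
\begin{gather}
\|\Delta\|\le2\omega,\qquad
\nF{\Delta X_2}\le\sqrt\rho\,\nF{\Delta X_1}+\tfrac52\eps,\label{eq:Delta}\\
\langle SQ_0,\Delta X_1(I-\Pi)\rangle\ge
-\gamma s\big(\nF{\Delta X_1}+5\eps+2\chi\omega\nF{X_1\Pi}\big).\label{eq:angle}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{eq:norms} and $B<\rho^{-1/2}$, we have $\|\Delta\|\le(1+\sqrt2)\chi^2\rho^{-1/2}\le2\omega$. Hence $\tau\nF\Delta\le d\sqrt u\,\nF\Delta\le\frac52\eps$, and \eqref{eq:Delta} follows from \eqref{eq:transfer}.

The left side of \eqref{eq:angle} equals $\langle S,A\rangle$, where $A\equiv\Delta X_1(I-\Pi)Q_0^\top$. We may assume that it is negative, and write it as $-sa$ with $a>0$. Using $X_1=(G+\tau I)F$ and then \eqref{eq:blocks}, we obtain two expressions for $A$:
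\[
A=\Delta(G+\tau I)\Delta^\top+\Delta(G+\tau I)W^\top,\qquad
A=\Delta C^\top-\Delta X_1\Pi Q_0^\top .
\]
Both $S$ and $\Delta(G+\tau I)\Delta^\top$ are positive semidefinite, so their inner product is nonnegative. Applying Cauchy--Schwarz to the two expressions therefore gives
\[
a\le B\big(\nF{\Delta G}+\tfrac52\eps\big),\qquad
a\le\nF{\Delta C^\top}+2\chi\omega\nF{X_1\Pi}.
\]
In particular $B>0$. By the triangle inequality in $\RR^2$,
\[
a\sqrt{1+B^{-2}}\le\big(\nF{\Delta C^\top}^2+\nF{\Delta G}^2\big)^{1/2}
+\tfrac52\eps+2\chi\omega\nF{X_1\Pi}.
\]
The square root on the right is $\nF{[0,\Delta]D}=\nF{[0,\Delta]M}=(\nF{\Delta X_1}^2+\nF{\Delta X_2}^2)^{1/2}$. By \eqref{eq:Delta}, it is at most $\sqrt{1+\rho}\,\nF{\Delta X_1}+\frac52\eps$. Since $\sqrt{1+B^{-2}}=\sqrt{1+\rho}/\gamma$, this proves \eqref{eq:angle}.
\end{proof}

We can now prove our main result.

\begin{theorem}[Oracle Inequality]\label{T:main}
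For every matrix $Z$, every completion, and every $W$ with $B=\|W\|<\rho^{-1/2}$,
\begin{equation}
\Ete\le\sqrt{\frac{1+B^2}{1-\rho B^2}}\ \Etr(W)+21\,\Gamma^2\eta .
\end{equation}
\end{theorem}

\begin{proof}
Passing from $Z$ to $Z'$ changes $[I,-W]Z$ by a matrix of Frobenius norm at most
\begin{equation}\label{eq:shift}
\mu\chi\sqrt{n(1+1/\rho)}\le d\sqrt{nm}\le\eps .
\end{equation}
Take $\Pi=0$ in Lemma~\ref{L:angle}, so that $\Delta=\hW-W$. Let $x=\nF{\Delta X_1}$ and $g=\nF{SQ_0+\Delta X_1}$. By \eqref{eq:res},
\begin{equation}\label{eq:decomp}
Y_1-WX_1=SQ_0+(\hW-W)X_1+\tau\hW Q_1 .
\end{equation}
Thus $g\le\sqrt m\,\Etr(W)+(1+\sqrt2)\eps$. On the other hand, \eqref{eq:track} implies $\nF{SQ_0}^2\ge s^2-2\sqrt2\,\eps s$. Together with \eqref{eq:angle}, this gives
\[
g^2\ge s^2-2\sqrt2\,\eps s-2\gamma s(x+5\eps)+x^2\ge(1-\gamma^2)s^2-13\eps s .
\]
Hence $s\le\Gamma g+13\Gamma^2\eps$, and so
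\begin{equation}\label{eq:s}
s/\sqrt m\le\Gamma\,\Etr(W)+16\Gamma^2\eta .
\end{equation}
The second part of \eqref{eq:track} finishes the proof.
\end{proof}

The training and test errors of $W$ differ by at most $\eta$, so the completion also competes with predictors chosen after seeing $Y_\te$. For the convex problem on bounded, rapidly mixing data, Lemma~\ref{L:conc} below shows that $\eta\to0$ once $u$ exceeds $\sqrt m$ by a polylogarithmic factor. The condition $\rho B^2<1$ is the counterpart of the exact recovery condition of \cite{CS}.

The theorem also applies to panel data. With one treated unit, every synthetic control has $B\le1$. For $\rho<1$, the mean squared error of the completion is therefore at most $2/(1-\rho)$ times that of the best synthetic control, up to the terms in $\eta$.

When the residual of $W$ is noise, we want the distance from $\hY$ to the noiseless prediction $W\Phi_\te$. Write $\Xi\equiv Y_\tr-W\Phi_\tr$ and define
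\[
\nu\equiv\frac1{\sqrt m}\min_\Pi\big(\nF{\Phi_\tr\Pi}+\nF{\Xi(I-\Pi)}\big),
\]
where $\Pi$ ranges over orthogonal projectors of rank at most $n$. This quantity vanishes exactly when $\Xi\Phi_\tr^\top=0$.

\begin{theorem}[Estimation Error]\label{T:est}
Under the conditions of Theorem~\ref{T:main},
\begin{equation}
\frac{\nF{\hY-W\Phi_\te}}{\sqrt u}\le\sqrt{\Gamma^2-1}\ \Etr(W)
+48\chi^3\Gamma^2\big(\eta+\nu\sqrt{1+1/\rho}\big).
\end{equation}
\end{theorem}

\begin{proof}
Let $\Pi$ attain $\nu$, and let $k=\nu\sqrt m+\eps$. By \eqref{eq:shift} and $\mu\nF{Q_1\Pi}\le\mu\chi\sqrt n\le\eps$, both $\nF{X_1\Pi}$ and $\nF{(Y_1-WX_1)(I-\Pi)}$ are at most $k$. Take $\Delta$ as in Lemma~\ref{L:angle}, and put $J=\Delta X_1(I-\Pi)$ and $j=\nF J$. Then $\nF{\Delta X_1}\le j+2\omega k$. Since $F^\top X_1$ is symmetric,
\begin{equation}\label{eq:J}
\nF{(\hW-W)X_1-J}=\nF{Q_0\Pi X_1^\top F+\Delta X_1\Pi}\le3\omega k .
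\end{equation}
Thus \eqref{eq:decomp} becomes $Y_1-WX_1=SQ_0+J+E$, with $\nF E\le3\omega k+\sqrt2\,\eps\le4\omega k$. Take the inner product with $J=J(I-\Pi)$ and use \eqref{eq:angle}. With $\zeta=8\chi\omega k$, we get
\[
j^2\le(k+4\omega k)j+\gamma s\,(j+2\omega k+5\eps+2\chi\omega k)
\le\zeta j+\gamma s(j+\zeta).
\]
This forces $j\le\gamma s+2\zeta$, so \eqref{eq:J} gives $\nF{(\hW-W)X_1}\le\gamma s+19\chi\omega k$. Next, \eqref{eq:res}, \eqref{eq:shift}, and \eqref{eq:Delta} with the zero projector give
\[
\nF{\hY-W\Phi_\te}\le\nF{(\hW-W)X_2}+(1+\sqrt2)\eps
\le\sqrt\rho\,(\gamma s+19\chi\omega k)+5\eps .
\]
Divide by $\sqrt u$ and insert \eqref{eq:s}. The claim follows from $\gamma\Gamma=\sqrt{\Gamma^2-1}$ and $\omega k/\sqrt m=\sqrt2\chi^2(\eta+\nu\sqrt{1+1/\rho})$, since $16+19\sqrt2+5<48$.
\end{proof}

\subsection{Optimality Among Convex Spectral Rules}

A \emph{convex spectral rule} fills in the hidden block so as to minimize a finite convex function $f$ of the joint matrix that depends only on its singular values. Ties are broken by least Frobenius norm. Problem \eqref{eq:cvx} corresponds to $f(X)=\|X\|_*$ when $\mu=0$, and to $f(X)=\min_M\{\nF{M-X}^2+2\mu\|M\|_*\}$ when $\mu>0$. No such rule improves on $\Gamma$, even if $f$ is chosen with knowledge of $Y_\te$.

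\begin{theorem}[Optimality of the Constant]\label{T:sharp}
Fix a rational $\rho>0$ and $B>0$. Let $\Gamma'<\Gamma(B)$, where $\Gamma(B)\equiv\infty$ if $\rho B^2\ge1$. There are arbitrarily long datasets with binary outputs, $n=h=1$, and $\delta=0$, on which every convex spectral rule has $\Ete\ge\Gamma'\,\Etr(W)$, where $W=B$ and $\Etr(W)>0$.
\end{theorem}

\begin{proof}
Let a rational fraction $p\in(0,1)$ of the outputs equal $1$ in each sample, and let every feature equal $p/B$. Then $\delta=0$. After dividing the matrix by $p/B$ and rescaling the argument of $f$, the feature is $1$ and the outputs have mean $B$ and variance $\sigma^2=B^2(1-p)/p$.

The output of the rule is unique, so by symmetry it assigns the same value $w$ to all test columns. The filled matrix $X(w)$ satisfies
\[
\frac{X(w)X(w)^\top}{m}=\begin{bmatrix}B^2+\sigma^2+\rho w^2&B+\rho w\\B+\rho w&1+\rho\end{bmatrix},
\]
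and this matrix has determinant $(1+\rho)\sigma^2+\rho(B-w)^2$. The quantity $\|X(w)\|_*^2/m$ is its trace plus twice the square root of its determinant. It is strictly convex in $w$. Differentiating shows that its minimizer $w_0$ lies in $(0,B)$ and solves
\begin{equation}\label{eq:w0}
(B-w_0)^2(1-\rho w_0^2)=(1+\rho)\sigma^2w_0^2 .
\end{equation}
For $w>w_0$ the entries of the displayed matrix are positive and nondecreasing, so the largest singular value of $X(w)$ is at least that of $X(w_0)$. Thus the singular values of $X(w_0)$ are weakly majorized by those of $X(w)$. They lie in the convex hull of the signed permutations of the latter \cite[Ch.~II]{Bhatia}, whence $f(X(w_0))\le f(X(w))$. The rule therefore selects some $w\le w_0$. By \eqref{eq:w0},
\[
\frac{\Ete^2}{\Etr(B)^2}\ge1+\frac{(B-w_0)^2}{\sigma^2}=\frac{1+w_0^2}{1-\rho w_0^2}.
\]
Finally, \eqref{eq:w0} shows that $w_0<\min\{B,\rho^{-1/2}\}$, and that $w_0$ tends to this minimum as $p\to1$.
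\end{proof}

\section{Consistency, Kernel Scaling, and Sample Complexity}\label{S:cons}

In this section the columns form a bounded stationary process, and the test period follows the training period. Let $\Sigma=\EE z_tz_t^\top$ and $\Sigma_\phi=\EE\phi_t\phi_t^\top$. Let $W_*$ be a population least-squares predictor, so that $\xi_t\equiv y_t-W_*\phi_t$ satisfies $\EE\xi_t\phi_t^\top=0$, and let $\Sigma_\xi=\EE\xi_t\xi_t^\top$. For binary inputs and a Gaussian kernel, every function of the input is linear in the features. In that case $W_*\phi_t$ is the vector of true conditional occupancy probabilities.

\subsection{Inconsistency with a Fixed Kernel}

\begin{theorem}[Inconsistency]\label{T:incons}
Suppose that the process is ergodic, $\Sigma_\xi\succ0$, and $W_*\Sigma_\phi\neq0$. Let $m\to\infty$ with $u/m\to\rho\in(0,\infty)$. Almost surely, for every choice of penalties $\mu\ge0$ and of minimizers of \eqref{eq:cvx},
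\[
\liminf\ \nF{\hY-W_*\Phi_\te}/\sqrt u>0 .
\]
\end{theorem}

\begin{proof}
Rotating the features and deleting rows that vanish identically does not affect the predictions. We may thus assume $\Sigma_\phi\succ0$. We work on the event that the second-moment matrices of both samples converge to $\Sigma$, and suppose that the error tends to zero along a subsequence.

Let $A_0=\left[\begin{smallmatrix}I\\0\end{smallmatrix}\right]$ and $A_1=\left[\begin{smallmatrix}W_*\\I\end{smallmatrix}\right]$. Let $X=M+\mu Q$, which is $Z$ with $\hY$ in place of $Y_\te$. Along the subsequence,
\[
XX^\top/m\to\Lambda\equiv A_0\Sigma_\xi A_0^\top+(1+\rho)A_1\Sigma_\phi A_1^\top,\qquad
X_\te\Phi_\te^\top/u\to A_1\Sigma_\phi .
\]
Since $[A_0,A_1]$ is invertible, $\Lambda\succ0$ and $A_0^\top\Lambda^{-1}A_1=0$. In particular, $X$ eventually has full row rank. Then \eqref{eq:sub} shows that $Q$ is a positive multiple of $g_m(XX^\top/m)X$, where
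\[
g_m(x)\equiv\frac{\max\{1,\mu/\sqrt m\}}{\max\{\sqrt x,\mu/\sqrt m\}} .
\]
Pass to a further subsequence on which $\mu/\sqrt m$ converges in $[0,\infty]$. Then $g_m$ converges, uniformly on compact subsets of $(0,\infty)$, to a positive function $g$ for which $xg(x)$ is strictly increasing. Multiplying the zero block of $Q$ by $\Phi_\te^\top/u$ and taking the limit gives $A_0^\top g(\Lambda)A_1=0$.

The kernel of $A_1^\top$ has dimension $n$, so it is the range of both $g(\Lambda)A_0$ and $\Lambda^{-1}A_0$. The range of $A_0$ is therefore invariant under $\Lambda g(\Lambda)$. By strict monotonicity, $\Lambda$ is a polynomial in $\Lambda g(\Lambda)$, so this range is also invariant under $\Lambda$. Hence the off-diagonal block $(1+\rho)W_*\Sigma_\phi$ of $\Lambda$ vanishes, a contradiction.
\end{proof}

\subsection{Rescaling the Kernel and the Minimax Rate}

Multiplying the kernel by $c^2$ replaces $\phi_t$ by $c\phi_t$ and $W$ by $W/c$. This drives $\Gamma$ to $1$ at the price of a larger mismatch, which we now estimate.

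Let $N=m+u$. Let $\beta(\ell)$ be the total variation distance between the joint law of $(z_t)_{t\le0}$ and $(z_t)_{t\ge\ell}$ and the product of their laws. Fix $\ell\ge1$ with $\beta(\ell)\le N^{-3}$. One can take $\ell=1$ for independent columns and $\ell=O(\log N)$ under geometric mixing. We use the standard blocking argument \cite{Yu}: among at most $N$ consecutive columns, those in one residue class modulo $\ell$ are within total variation $N\beta(\ell)\le N^{-2}$ of an independent sample. We write $\lesssim$ for inequality up to a factor depending only on $\rho$.

\begin{lemma}[Mismatch of Stationary Samples]\label{L:conc}
Suppose $\|z_t\|\le R$. For a matrix $Z_k$ of $k\le N$ consecutive columns, let
$\delta_k\equiv\max_{\|v\|=1}\big|\|Z_k^\top v\|/\sqrt k-\|\Sigma^{1/2}v\|\big|$. Then $\EE\delta_k^2\lesssim R^2\ell\log N/k$. Consequently $\EE\delta^2\lesssim R^2\ell\log N/\min\{m,u\}$. The implied constants here are absolute.
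\end{lemma}

\begin{proof}
We use \cite[Lemma~1]{Oliveira}. It states that for $k$ i.i.d.\ vectors of norm at most $b$, whose second-moment matrix has norm at most $1$, the empirical second-moment matrix deviates from its mean by $\theta$ or more in operator norm with probability at most $(2k)^2\exp(-k\theta^2/(16b^2+8b^2\theta))$.

Assume first that the columns are independent, and let $\alpha^2=120R^2\log(2k)/k$. Since $\delta_k\le R$, we may assume $\alpha<R$. Let $a$ run through $\alpha,2\alpha,4\alpha,\dots$ until it first reaches or exceeds $R$; there are at most $2k$ values. Apply the cited lemma to $(\Sigma+a^2I)^{-1/2}z_t$ with $b=R/a$ and $\theta=\alpha/a\le1$. Outside an event of probability at most $(2k)^{-2}$, for all these $a$ and all unit $v$,
\[
|\hat x^2-x^2|\le(\alpha/a)(x^2+a^2),\qquad
\hat x\equiv\|Z_k^\top v\|/\sqrt k,\quad x\equiv\|\Sigma^{1/2}v\| .
\]
Choose the least $a\ge x$, so that the right side is at most $2\alpha a$. If $a=\alpha$, then $|\hat x-x|\le\sqrt2\alpha$. Otherwise $x>a/2$ and $|\hat x-x|\le4\alpha$. Thus $\EE\delta_k^2\le16\alpha^2+R^2/(2k)^2$.

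In general, split the columns into residue classes of sizes $k_i$, with deviations $\delta_{(i)}$. The triangle inequality gives $\delta_k^2\le\sum_i(k_i/k)\delta_{(i)}^2$. Replacing a class by an independent sample changes $\EE\delta_{(i)}^2$ by at most $R^2N^{-2}$. Summing over the at most $\ell$ classes proves the first claim. The second follows by comparing both samples with $\Sigma$.
\end{proof}

\begin{theorem}[Sample Complexity]\label{T:rate}
Suppose $y_t\in[0,1]^n$, $\|\phi_t\|\le1$, and $\|W_*\|\le B$. Let $\lambda\equiv\sqrt{\ell\log N/m}$, and assume $0<2(1+\rho)B\lambda\le1$. Multiply the kernel by $c^2=B/\lambda$ and solve \eqref{eq:cvx} with any $\mu\in[0,c]$. Then
\begin{equation}\label{eq:rate}
\frac{\EE\nF{\hY-W_*\Phi_\te}^2}{nu}\lesssim B\sqrt{\frac{\ell\log N}{m}}+\frac{n\ell\log N}{m}.
\end{equation}
Conversely, for $n=1$, independent columns, and $1\le B\le\sqrt m$, the worst-case value of the left side is at least an absolute constant times $B/\sqrt m$ for every prediction method.
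\end{theorem}

\begin{proof}
Apply Theorem~\ref{T:est} to the rescaled data, with $\chi=1$ and $W=W_*/c$. The columns have norm at most $R\equiv\sqrt{n+c^2}$. Since $\|W\|^2\le B\lambda$, we have $\Gamma^2\le3$ and $\Gamma^2-1\le2(1+\rho)B\lambda$. Also $\EE\,\Etr(W)^2=\trace\Sigma_\xi\le n$, and Lemma~\ref{L:conc} gives $\EE\eta^2\lesssim nR^2\lambda^2$. Because $R^2\lambda^2=n\lambda^2+B\lambda$, it remains to show that $\EE\nu^2\lesssim nR^2\lambda^2$.

Let $\delta_m$ be the deviation of the training sample in Lemma~\ref{L:conc}. Since $\|[I,-W]\|\le\sqrt2$, we have $\|\xi_t\|\le\sqrt2R$ and $m\Sigma_\xi\preceq2\,\Xi\Xi^\top+4m\delta_m^2I$. With $a^2\equiv2m\delta_m^2+R^2$, it follows that
\[
\Lambda\equiv m\Sigma_\xi+2R^2I\preceq2(\Xi\Xi^\top+a^2I).
\]
Let $\Pi$ project onto the right singular vectors of $\Xi$ with singular values above $a$. Then $\nF{\Xi(I-\Pi)}^2\le na^2$, and $\Pi\preceq2\,\Xi^\top(\Xi\Xi^\top+a^2I)^{-1}\Xi\preceq4\,\Xi^\top\Lambda^{-1}\Xi$. Hence
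\[
\nF{c\,\Phi_\tr\Pi}^2\le4c^2\Big\|\sum_{t=1}^m\Lambda^{-1/2}\xi_t\phi_t^\top\Big\|_{\mathrm F}^2 .
\]
The summands have mean zero, Frobenius norm at most $1$, and expected squared norm at most $n/m$. The sum over a residue class of size $k_i$ therefore has expected squared norm at most $k_in/m+k_i^2/N^2$. By Cauchy--Schwarz, the whole sum has expected squared norm at most $\ell(n+1)$. Thus
\[
\EE\nu^2\le\frac2m\big(n\,\EE a^2+4c^2\ell(n+1)\big)\lesssim nR^2\lambda^2,
\]
which proves \eqref{eq:rate}.

The converse is the standard hypercube argument \cite[Ch.~2]{Tsybakov}. Let $k=\lfloor B\sqrt m\rfloor$ and $\theta^2=k/(16m)\le1/16$. Draw the input $j$ uniformly from $\{1,\dots,k\}$, with feature vector $(e_0+e_j)/\sqrt2$. Let the output be Bernoulli with mean $\frac12+\theta\sigma_j$, for independent uniform signs $\sigma_j$. We can take $\|W_*\|^2=\frac12+2k\theta^2\le B^2$. Flipping one sign changes the law of the training sample by at most $(m/k)(64\theta^2/3)=4/3$ in Kullback--Leibler divergence, and so by at most $\sqrt{2/3}$ in total variation. The test inputs are independent of the signs and of the training sample. Each test prediction thus has mean squared error at least $\theta^2(1-\sqrt{2/3})/2$, and $\theta^2\ge B/(32\sqrt m)$.
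\end{proof}

The theorem allows $\mu=0$, so exact interpolation of noisy training outputs is compatible with a nearly optimal rate. It also controls on/off decisions. If $\hat y$ and the true probability $p$ lie on opposite sides of $1/2$, then the cost $|2p-1|$ of the wrong decision is at most $2|\hat y-p|$.

\section{Real-Time Prediction of Arbitrary Sequences}\label{S:online}

The preceding bounds are useful when the test block is long and resembles the training sample. We now remove both requirements, for one output sensor at a time. The features may still depend on all sensors.

Let $y_t\in[0,1]$ and $1+\|\phi_t\|^2\le R^2$, and let the columns arrive in batches of at most $u$. For each batch, we append the new features to all earlier columns and choose the new outputs in $[0,1]$ so as to minimize the nuclear norm of the joint matrix. The true outputs are then revealed and replace the predictions. Set $\kappa\equiv R\sqrt u$. For a joint matrix $Z$ with output row $Y$ and feature block $\Phi$, define the potential
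\[
\Psi(Z)\equiv\|Z\|_*-\|\Phi\|_* .
\]

\begin{lemma}[Potential]\label{L:pot}
The potential is nonnegative and does not decrease when columns are appended. Moreover, $\Psi(Z)\le\|Y-W\Phi\|+\|W\|\,\|Y\|$ for every $W$.
\end{lemma}

\begin{proof}
We use $\sqrt x=\pi^{-1}\int_0^\infty\log(1+x/a^2)\,\mathrm da$ and $Z^\top Z=\Phi^\top\Phi+Y^\top Y$. The matrix determinant lemma gives
\[
\Psi(Z)=\frac1\pi\int_0^\infty\log\big(1+Y(\Phi^\top\Phi+a^2I)^{-1}Y^\top\big)\,\mathrm da .
\]
The quadratic form equals $\min_W\{\|Y-W\Phi\|^2/a^2+\|W\|^2\}$. This is nonnegative and does not decrease when columns are appended.

Next, let $Q$ be a subgradient of the nuclear norm at $Z$, with first row $q$ and remaining rows $Q_\phi$. Since $\|\Phi\|_*\ge\langle Q_\phi,\Phi\rangle$, we have $\Psi(Z)\le Yq^\top$. The matrix $ZQ^\top$ is symmetric, so $\Phi q^\top=Q_\phi Y^\top$. Hence $Yq^\top=(Y-W\Phi)q^\top+WQ_\phi Y^\top$, and $\|Q\|\le1$ gives the bound.
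\end{proof}

The nuclear norm is not strongly convex. Nevertheless, a prediction error always increases the potential by a definite amount.

\begin{lemma}[Curvature]\label{L:curv}
Let $M$ be the joint matrix holding the predictions for the latest batch, and let $Z$ hold the true outputs instead. Then
\[
\nF{Z-M}^2\le\big(\Psi(Z)+5\kappa\big)^2-\big(\Psi(M)+5\kappa\big)^2 .
\]
\end{lemma}

\begin{proof}
Write $Z-M=\theta\,e_1x^\top$, where $x$ is a unit vector supported on the batch and $0\le\theta\le\sqrt u\le\kappa$. The true outputs are feasible, so optimality provides a subgradient $Q$ at $M$ with $e_1^\top Qx\ge0$ (the case $\theta=0$ is trivial).

Every contraction is the upper left corner of an orthogonal matrix. After padding $M$ and $Z$ with zero feature rows and zero columns, we may therefore assume that $Q$ is orthogonal. It is still a subgradient, so $M=DQ$ with $D=(MM^\top)^{1/2}$. The unit vector $b\equiv Qx$ satisfies $b_1\ge0$ and $\|Db\|=\|Mx\|\le\kappa$.

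Partition $D$ as in Sec.~\ref{S:oracle}, and put
\[
w=(G+4\kappa I)^{-1}C^\top,\qquad v=\begin{bmatrix}1\\-w\end{bmatrix},\qquad
\sigma=v^\top Dv+4\kappa\|v\|^2,\qquad \alpha=\theta/\sigma .
\]
Note that $\alpha\|v\|\le1$. The matrix $A=vb^\top-bv^\top$ is skew-symmetric with $\|A\|\le\|v\|$. The orthogonal matrix $O=\exp(\alpha A)$ thus satisfies
\[
\tfrac12(O+O^\top)\succeq I-\tfrac12\alpha^2AA^\top,\qquad
\|O-I-\alpha A\|\le\tfrac12\alpha^2\|v\|^2 .
\]
Direct calculation gives
\begin{align*}
\trace(AA^\top D)&=v^\top Dv+\|v\|^2\,b^\top Db-2(v^\top b)\,v^\top Db\le v^\top Dv+3\kappa\|v\|^2,\\
e_1^\top(b+\alpha Ab)&=\alpha+b_1(1-\alpha\,v^\top b)\ge\alpha .
\end{align*}
Testing $Z$ against the orthogonal matrix $OQ$ and using $\theta\le\kappa$, we obtain
\begin{equation}\label{eq:gain}
\|Z\|_*\ge\trace(O^\top D)+\theta\,e_1^\top Ob
\ge\|M\|_*+\alpha\theta-\frac{\alpha^2\sigma}2=\|M\|_*+\frac{\theta^2}{2\sigma}.
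\end{equation}

It remains to bound $\sigma$, which equals $D_0-w^\top(G+4\kappa I)w+4\kappa$. The feature block is $\Phi=[C^\top,G]Q$, and $[C^\top,G]=[4\kappa w,0]+G[w,I]$. Therefore
\[
\|\Phi\|_*\le4\kappa\|w\|+\nF{G^{1/2}}\nF{G^{1/2}[w,I]}
\le\kappa+4\kappa\|w\|^2+\trace G+w^\top Gw .
\]
Since $\|M\|_*=D_0+\trace G$, this says that $\sigma\le\Psi(M)+5\kappa$. By \eqref{eq:gain},
$\theta^2\le2(\Psi(M)+5\kappa)(\Psi(Z)-\Psi(M))$, which implies the claim.
\end{proof}

\begin{theorem}[Arbitrary Sequences]\label{T:online}
For every sequence of $T$ columns and every $W$, the real-time predictions satisfy
\begin{equation}\label{eq:online}
\|\hY-Y\|\le\|Z\|_*-\|\Phi\|_*+5\kappa\le\|Y-W\Phi\|+\|W\|\,\|Y\|+5\kappa .
\end{equation}
In particular, suppose $\|\phi_t\|\le1$ and $u\le T$, and multiply the kernel by $\sqrt{T/u}$. Then, for all $W$ simultaneously,
\begin{equation}
\frac{\|\hY-Y\|}{\sqrt T}\le\frac{\|Y-W\Phi\|}{\sqrt T}+\big(\|W\|+8\big)\Big(\frac uT\Big)^{1/4}.
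\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{L:pot}, the value $\Psi(M)$ in Lemma~\ref{L:curv} is at least the potential before the batch arrived. The bounds of Lemma~\ref{L:curv} therefore telescope to $\|\hY-Y\|^2\le(\Psi(Z)+5\kappa)^2$. The last part of Lemma~\ref{L:pot} completes \eqref{eq:online}. For the second claim, apply \eqref{eq:online} to $c\Phi$ and $W/c$ with $c=(T/u)^{1/4}$, using $\|Y\|\le\sqrt T$ and $R=\sqrt2c$.
\end{proof}

With a prediction horizon $H$, each output becomes known $H$ steps after it is predicted. Running $H$ interleaved copies with $u=1$ gives a causal forecaster. By Minkowski's inequality, it obeys the outer bound in \eqref{eq:online} with $\kappa=R\sqrt H$.

\section{A Small Example}\label{S:ex}

Consider one sensor that is occupied $60\%$ of the time in both samples, with a constant feature $c$, $\rho=1/9$, and $\mu=0$. The best prediction is $0.6$, and $\eta=0$. By \eqref{eq:w0}, the completion predicts the root $\hat y\in(0,0.6)$ of
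\[
(0.6-\hat y)^2\,(c^2-\hat y^2/9)=\tfrac{4}{15}\,\hat y^2,
\]
whatever the sample size. Table~\ref{t:ex} lists the results. At the usual normalization $c=1$, a cut-off of $1/2$ declares the sensor unoccupied. Rescaling corrects this, and the guarantee of Theorem~\ref{T:main} follows the true error closely.

\begin{table}[h]
\centering
\caption{Effect of the Kernel Scale on the Prediction ($W_*=0.6/c$)}\label{t:ex}
\medskip
\begin{tabular}{|c|ccc|}
\hline
$c$ & $\hat y$ & $\Ete/\Etr(W_*)$ & $\Gamma(W_*)$\\ \hline
1 & 0.394 & 1.0844 & 1.1902\\
3 & 0.512 & 1.0161 & 1.0221\\
10 & 0.571 & 1.0018 & 1.0020\\ \hline
\end{tabular}
\end{table}

\section{Conclusions}\label{S:conc}

Prediction by matrix completion does not need a low-rank joint matrix. Up to the additive term, its test error is within a factor $\Gamma$ of that of any kernel predictor of norm below $\rho^{-1/2}$, and no convex spectral rule has a better factor. The factor reflects a bias that neither more data nor a different penalty $\mu$ can remove. Multiplying the kernel by a growing constant does remove it, and requires no change to the solver.

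The results have limits. At a Nash point that does not solve the convex problem, the additive term grows with $\chi$, and it can be large when both $r$ and $\mu$ are small. Theorem~\ref{T:online} treats one output at a time, and its rate $T^{-1/4}$ is slower than the rate $T^{-1/2}$ of online gradient descent \cite{CLW}. We have not analyzed the boosted ensemble of \cite{LYJ}, and the effect of rescaling on field data remains to be measured.

\end{document}
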